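\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\LOB}{\Phi_{\mathrm{LOB}}}
\newcommand{\TB}{\Phi_{\mathrm{2B}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Regret for Online Market Making\\ with a Maximum Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online market making when the bid--ask spread may never exceed a cap $w$, as exchanges commonly require of designated market makers. Trader valuations are i.i.d., market prices are adversarial, and the benchmark is the best pair of quotes obeying the cap. Without a cap, \citet{vischi} obtain $\widetilde\gO(\sqrt T)$ regret from limit order book feedback, which shows the valuations that fall inside the spread. A cap therefore limits what the learner can see. We determine the minimax regret for every $w$ and $T$, up to logarithmic factors. With the order book, it is
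\[
\min\big\{\sqrt{T/w},\ T^{4/7}w^{-1/7},\ T^{2/3}\big\}.
\]
With two-bit feedback, which shows only the trader's decision, it is the maximum of this quantity and $w^{1/3}T^{2/3}$. Thus, the order book improves the regret exponent exactly when $w$ is polynomially larger than $T^{-1/5}$. Moreover, the two-bit regret is not monotone in the cap: it is of order $T^{2/3}$ at both extremes and falls to $T^{3/5}$ at $w=T^{-1/5}$. The upper bounds hold with high probability for arbitrary valuation distributions. The lower bounds hold for a constant market price and bounded densities.
\end{abstract}

\section{Introduction}

A market maker stands ready to buy an asset at a bid price and to sell it at an ask price. Many exchanges appoint \emph{designated} market makers, who commit to supplying more liquidity than they would choose to supply on their own. A standard commitment is a \emph{maximum spread}: the ask may not exceed the bid by more than a fixed amount \citep{bessembinder,benos}. The effect of this rule on welfare and liquidity has been studied in economics. We study its effect on a market maker who has to learn where to quote.

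\citet{cesa} formulate market making as regret minimization against the best fixed pair of quotes. Their learner sees the market price and two bits describing the trader's decision, and they prove a minimax rate of $T^{2/3}$. \citet{maran} add a limit order book, in which a trader who accepts neither quote discloses their valuation. \citet{vischi} show that this feedback gives $\widetilde\gO(\sqrt T)$ regret for i.i.d.\ valuations and adversarial market prices, as if all valuations were observed.

The last result rests on a second role of the spread. Besides being the learner's margin, it is the window through which the learner sees the market. The algorithm of \citet{vischi} draws its two quotes independently and learns about all the prices between them, so it posts spreads comparable to the whole price range. A designated market maker cannot do this, which raises two questions:
\begin{quote}
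\centering
\emph{$(i)$ What is the optimal regret when the spread can never exceed $w$?\\
$(ii)$ For which values of $w$ is it still useful to observe the order book?}
\end{quote}
We answer both, up to logarithmic factors. There are three regimes, and the order book loses its advantage at $w=T^{-1/5}$.

\subsection{Original Contributions}

For a horizon $T\ge2$ and a cap $w\in(0,1]$, let
\[
\LOB=\min\big\{\sqrt{T/w},\ T^{4/7}w^{-1/7},\ T^{2/3}\big\},
\qquad
\TB=\max\big\{\LOB,\ w^{1/3}T^{2/3}\big\}.
\]

\begin{theorem}\label{th:main}
There are absolute constants $c_0,C_0>0$ such that, for all $T\ge2$ and $w\in(0,1]$, the minimax expected regret lies between $c_0\Phi$ and $C_0\Phi\log^5T$. Here $\Phi=\LOB$ under limit order book feedback, and $\Phi=\TB$ under two-bit feedback.
\end{theorem}

The theorem combines three results.
\begin{itemize}
\item \textbf{Wide caps with the order book.} As a warm-up, we obtain $\widetilde\gO(\sqrt{T/w})$ regret (Theorem~\ref{th:lob}). The key fact is that some near-optimal spread always contains one of $\gO(1/w+\log T)$ reference prices. The case $w=1$ recovers the rate of \citet{vischi}.
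\item \textbf{Every cap without the order book.} We obtain $\widetilde\gO(\TB)$ regret from two bits per round (Theorem~\ref{th:two}). The algorithm occasionally moves its spread to a nearby interval and checks whether a trade fails to occur. For $w\le T^{-1/5}$, it is optimal even among algorithms that see the order book.
\item \textbf{Matching lower bounds.} Both rates are tight for all $w$ (Theorem~\ref{th:lower}). The exponent $4/7$ comes from markets in which the informative prices lie in shallow valleys of the utility, between the profitable ones.
\end{itemize}

Table~\ref{tab} and Figure~\ref{fig} display the rates. The benchmark obeys the cap too, so the dip in the two-bit curve is a reduction in the cost of learning. It does not mean that the cap raises profits.

\begin{table}[ht]
\caption{Minimax regret, up to logarithmic factors.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
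\begin{tabular}{l|l|ccc}
\toprule
&\textbf{Previous work}&\multicolumn{3}{c}{\textbf{This work}}\\
\textbf{Feedback}&no cap ($w=1$)&$w\ge T^{-1/5}$&$T^{-2/3}\le w\le T^{-1/5}$&$w\le T^{-2/3}$\\
\midrule
Order book&$\sqrt T$ \citep{vischi}&$\sqrt{T/w}$&$T^{4/7}w^{-1/7}$&$T^{2/3}$\\
Two-bit&$T^{2/3}$ \citep{cesa}&$w^{1/3}T^{2/3}$&$T^{4/7}w^{-1/7}$&$T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=10cm,y=15cm,font=\small]
\draw[->] (0,.47)--(.92,.47) node[right]{$\log(1/w)/\log T$};
\draw[->] (0,.47)--(0,.70);
\draw[dotted] (.2,.47) node[below]{$1/5$}--(.2,.6)--(0,.6) node[left]{$3/5$};
\draw[dotted] (.6667,.47) node[below]{$2/3$}--(.6667,.6667)--(0,.6667) node[left]{$2/3$};
\node[left] at (0,.5){$1/2$};
\draw[very thick,blue] (0,.5)--(.2,.6) node[pos=.3,right]{\ order book};
\draw[very thick,red] (0,.6667)--(.2,.6) node[pos=.35,right]{\ \ two-bit};
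\draw[very thick] (.2,.6)--(.6667,.6667) node[midway,below]{both}--(.88,.6667);
\end{tikzpicture}
\caption{The exponent of $T$ in the minimax regret. The cap tightens from left to right.}\label{fig}
\end{figure}

\subsection{Related Works}

Online learning for market making goes back to \citet{abernethy}. Our model is that of \citet{cesa}, \citet{maran} and \citet{vischi}, with the cap added. The two-bit upper bound of \citet{cesa} assumes either Lipschitz valuation distributions or i.i.d.\ prices and valuations that are independent of each other. \citet{inventory} consider a different constraint, on inventory, in a model with separate buyers and sellers. They obtain the rates $\sqrt T$ with the order book and $T^{2/3}$ without it. To our knowledge, the dependence of the regret on a maximum spread has not been studied.

The closest techniques come from dynamic pricing. \citet{dai} and \citet{zuo} show that comparing each valuation with two prices lowers the $T^{2/3}$ regret of \citet{kleinberg} to $\widetilde\gO(\sqrt T)$. In particular, \citet{dai} estimate a distribution function by applying empirical Bernstein bounds \citep{maurer} to a dyadic tree of intervals, and we use the same device. Splitting a distribution function into interval masses also appears in work on censored first-price auctions \citep{han}. In the pricing results, the two prices may be far apart and share a single revenue curve. Here they must be close, and bringing them closer costs revenue. These two restrictions produce the new rates.

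We use two further known ideas. Our algorithms pass optimistic estimates of a stochastic environment to a full-information learner, as is done for adversarial Markov decision processes \citep{neu}. Our lower bounds hide one bump among many \citep{auer,kleinberg} and charge for informative actions, as in \citet{cesa}.

\section{Preliminaries}

The learner knows $T$ and $w$, and its ask--bid pairs must belong to
\[
\gU_w=\{(a,b)\in[0,1]^2:\ 0\le a-b\le w\}.
\]
Valuations are i.i.d.\ on $[0,1]$ with an unknown c.d.f.\ $F$, which may have atoms. For a set $I$, we write $F(I)$ for its probability. Round $t$ proceeds as follows.
\begin{enumerate}
\item An adversary who knows all previous rounds chooses a hidden market price $M_t\in[0,1]$.
\item The learner posts $(A_t,B_t)\in\gU_w$, possibly using fresh randomness.
\item A valuation $V_t\sim F$ is drawn independently of everything so far. The learner earns
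\[
(M_t-B_t)\ind{V_t\le B_t}+(A_t-M_t)\ind{V_t>A_t}.
\]
\item Under \emph{two-bit feedback}, the learner sees $M_t$, $\ind{V_t\le B_t}$ and $\ind{V_t>A_t}$. Under \emph{limit order book feedback}, it also sees $V_t$ when $B_t<V_t\le A_t$.
\end{enumerate}
We denote by $\gH_t$ the history up to and including the choice of $M_t$.

\subsection{Performance Metric}

The expected utility at market price $\mu$ is
\[
U(a,b;\mu)=(\mu-b)F(b)+(a-\mu)(1-F(a))\in[-1,1],
\]
and we let $U_t(a,b)=U(a,b;M_t)$. The regret is that of \citet{vischi}, restricted to the feasible pairs:
\[
R_T=\sup_{(a,b)\in\gU_w}\sum_{t=1}^T\big[U_t(a,b)-U_t(A_t,B_t)\big].
\]
The minimax expected regret is the infimum over algorithms of the supremum of $\E[R_T]$ over $F$ and the adversary.

Throughout, $\delta\in(0,1)$ is a confidence level, $\Lambda=3\log(100T/\delta)$, and $\bar w\in(w/2,w]$ is an integer power of two. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\gO$ hide absolute constants only.

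\section{Warm up: The Limit Order Book Case}\label{sec:lob}

In this section we assume $w\ge T^{-1/2}$, which includes the range $w\ge T^{-1/5}$ needed for Theorem~\ref{th:main}.

\subsection{Algorithm}

The first three ingredients below are shared by both of our algorithms.

\paragraph{Grid.} For $K=2^L$, let $\gG=\{0,1/K,\dots,1\}$ and $\gP_K=\gU_w\cap\gG^2$. A \emph{dyadic interval} is a set $(i2^{-j},(i+1)2^{-j}]\subseteq(0,1]$ with integers $i$ and $0\le j\le L$. There are fewer than $2K$ of them, and their masses sum to at most $L+1$. For grid points $x\le y$, let $D(x,y)$ be the partition of $(x,y]$ into maximal dyadic intervals. It has at most two intervals of each length. We will always have $K\le32\sqrt T$, and hence $L+1\le\Lambda$.

\paragraph{Mass estimates.} A \emph{sample} of a set $I$ is a Bernoulli variable with mean $F(I)/n_I$, where $n_I\ge1$ is known. In this section, $n_I=1$. Suppose that $N_t(I)$ samples with average $\hat p$ were collected before round $t$, where empty averages are zero. With $N=\max\{1,N_t(I)\}$, define the estimate and its radius by
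\begin{equation}\label{eq:mass}
m_t(I)=\min\{1,n_I\hat p\},\qquad
\rho_t(I)=\min\Big\{1,\ n_I\Big(2\sqrt{\hat p\Lambda/N}+4\Lambda/N\Big)\Big\}.
\end{equation}

\paragraph{Optimistic Hedge.} Fix $\gP\subseteq\gP_K$. Before round $t$, each $\pi=(a,b)\in\gP$ is given estimates $\hat F_t^\pi(a),\hat F_t^\pi(b)$ and a radius $r_t(\pi)$. We always clip the estimates to $[0,1]$ and the radius to $[0,2]$. They are \emph{valid} if
\[
|\hat F_t^\pi(a)-F(a)|+|\hat F_t^\pi(b)-F(b)|\le r_t(\pi),
\]
a property that clipping preserves. Once $M_t$ is revealed, the learner can compute
\[
\widetilde U_t(\pi)=(M_t-b)\hat F_t^\pi(b)+(a-M_t)(1-\hat F_t^\pi(a))+r_t(\pi)
\]
for every $\pi\in\gP$. Optimistic Hedge draws a \emph{proposal} $\pi_t=(a_t,b_t)\in\gP$, choosing $\pi$ with probability proportional to $\exp(\eta\sum_{\tau<t}\widetilde U_\tau(\pi))$, where $\eta=\sqrt{\Lambda/T}$.

\paragraph{Anchors.} Algorithm~\ref{alg:lob} first finds an approximate median, in the form of two consecutive multiples $q^-<q^+$ of $1/K$. The set $\gA\subseteq\gG$ of \emph{anchors} consists of the points of $[0,1]$ that are multiples of $\bar w/8$ or have the form
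\[
q^++i2^j/K\quad\text{or}\quad q^--i2^j/K,\qquad i\in\{0,\dots,7\},\ j\in\{0,\dots,L\}.
\]
Thus $|\gA|\lesssim1/w+\Lambda$. Let $\gP_\gA$ be the set of pairs $\pi=(a,b)\in\gP_K$ for which $[b,a]$ contains an anchor, and fix one such anchor $c=c(\pi)$. Define
\[
\gI(\pi)=\{[0,c]\}\cup D(b,c)\cup D(c,a).
\]
Posting $\pi$ reveals $\ind{V_t\in I}$ for all $I\in\gI(\pi)$: either $V_t$ is observed, or the learner knows on which side of $(b,a]$ it lies. We set
\begin{equation}\label{eq:lobest}
\begin{gathered}
\hat F_t^\pi(b)=m_t([0,c])-\sum_{I\in D(b,c)}m_t(I),\qquad
\hat F_t^\pi(a)=m_t([0,c])+\sum_{I\in D(c,a)}m_t(I),\\
r_t(\pi)=2\sum_{I\in\gI(\pi)}\rho_t(I).
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{Market Making with Anchored Spreads}\label{alg:lob}
\begin{algorithmic}[1]
\State Let $K$ be the power of two in $[16\sqrt T,32\sqrt T)$, and set $(q^-,q^+)\gets(-1/K,1)$
\While{$q^+-q^->1/K$ and rounds remain}
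\State Let $x$ be a grid point nearest to $(q^-+q^+)/2$, and post $(x,x)$ for $\lceil8\Lambda\rceil$ rounds
\State If $V_t\le x$ in at least half of these rounds, set $q^+\gets x$; otherwise set $q^-\gets x$
\EndWhile
\For{each remaining round $t$}
\State Draw $\pi_t$ from Optimistic Hedge on $\gP_\gA$ with the estimates \eqref{eq:lobest}, and post it
\State For each $I\in\gI(\pi_t)$, store $\ind{V_t\in I}$ as a sample of $I$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The cap may force both quotes to the same side of the market price, where inward rounding can be costly. Rounding both quotes in the direction of the market price works instead.

\begin{lemma}\label{lem:grid}
For every $\mu\in[0,1]$, it holds that $\max_{\gP_K}U(\cdot\,;\mu)\ge\sup_{\gU_w}U(\cdot\,;\mu)-3/K$.
\end{lemma}

The next lemma takes care of the adversarial prices. It leaves us with two quantities to control: the radii of the proposals, and the cost of posting something else.

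\begin{lemma}\label{lem:hedge}
Suppose that $\max_{\gP}U(\cdot\,;\mu)\ge\sup_{\gU_w}U(\cdot\,;\mu)-\xi$ for all $\mu\in[0,1]$. Outside an event of probability $e^{-\Lambda}$, if all estimates are valid, then
\[
R_T\le\xi T+\gO(\sqrt{T\Lambda})+2\sum_{t=1}^Tr_t(\pi_t)+\sum_{t=1}^T\big[U_t(\pi_t)-U_t(A_t,B_t)\big].
\]
\end{lemma}

A wide spread contains a multiple of $\bar w/8$. A narrow spread can be optimal only near the approximate median, where the anchors are dense. This gives the following.

\begin{lemma}\label{lem:anchor}
If $F(q^-)\le3/4$ and $F(q^+)\ge1/4$, then $\max_{\gP_\gA}U(\cdot\,;\mu)\ge\sup_{\gU_w}U(\cdot\,;\mu)-5/K$ for every $\mu\in[0,1]$.
\end{lemma}

Estimating $F$ at the anchors costs as much as a bandit problem with $|\gA|$ arms. The dyadic intervals add only $\widetilde\gO(\sqrt T)$, because their total mass is logarithmic.

\begin{theorem}\label{th:lob}
Let $w\ge T^{-1/2}$. Under limit order book feedback, Algorithm~\ref{alg:lob} attains $R_T=\gO(\Lambda^2\sqrt{T/w})$ with probability at least $1-\delta$.
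\end{theorem}

\section{Optimal Bounds for the Two-Bit Case}\label{sec:two}

We now remove the order book. We also need to improve on Theorem~\ref{th:lob} for small caps, where $1/w$ anchors are too many.

\subsection{Algorithm}

Algorithm~\ref{alg:two} divides the price range into about $k\le1/w$ cells, each with one anchor. In a fraction $\gamma$ of the rounds, it \emph{probes} the distribution between a proposed quote and its anchor. Informally, the anchors cost $\sqrt{kT}$ and the probes cost $\gamma T/k$. A probe covers at most a fraction $kw$ of an initial cell, and the estimation errors inside the cells add up to $\sqrt{T/(\gamma kw)}$. Balancing these three terms gives $T^{4/7}w^{-1/7}$. When the constraint $k\le1/w$ binds, it gives $w^{1/3}T^{2/3}$.

There are two obstacles. First, $F$ is arbitrary, so moving a quote by $1/k$ can cost a constant. We handle this by splitting cells that are found to be heavy. Second, a probe near one quote drags the other quote across the spread, which may contain a large mass. We cancel this effect by choosing the quote with a fair coin.

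\paragraph{Parameters.} Let $K$ and $k$ be the largest powers of two satisfying
\begin{equation}\label{eq:tuning}
K\le T/\TB,\qquad k\le\min\{1/w,\ \TB^2/T\},\qquad\text{and let}\quad\gamma=\frac{k}{2K}.
\end{equation}
Since $\sqrt T\le\TB\le T^{2/3}$, we have $1\le k\le K\le\sqrt T$ and $\gamma\le1/2$.

\paragraph{Cells.} The algorithm maintains a partition of $[0,1]$ into \emph{cells}. Initially, these are $\{0\}$ and the $k$ dyadic intervals of length $1/k$. A cell is \emph{trivial} if it contains just one grid point. The anchor of a cell $C$ is its right endpoint $c(C)$. For $x\in\gG$, let $C_t(x)$ be its cell in round $t$, and define
\[
D_t(x)=D\big(x,c(C_t(x))\big),\qquad
\gI_t(x)=\begin{cases}\emptyset&\text{if $C_t(x)$ is trivial,}\\ D_t(x)\cup\{C_t(x)\}&\text{otherwise,}\end{cases}
\qquad
\omega_t(x)=\sum_{I\in\gI_t(x)}\rho_t(I).
\]
The intervals of $\gI_t(x)$ lie in $C_t(x)$ and have distinct lengths, so there are at most $L+1$ of them. In a trivial cell, $D_t(x)$ is empty too.

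\paragraph{Probes.} To probe a dyadic interval $I$, cut it into $n_I=\max\{1,|I|/\bar w\}$ equal parts, choose a part $(y,y']$ uniformly at random, and post $(y',y)\in\gU_w$. The indicator that no trade occurs has mean $F(I)/n_I$. We store it as a sample of $I$ and use it in \eqref{eq:mass}.

\paragraph{Records.} When a quote $x$ of the proposal is posted, we can estimate $F$ at the anchor of its cell by the \emph{record}
\begin{equation}\label{eq:record}
\ind{V_t\le x}+\sum_{I\in D_t(x)}m_t(I),\qquad\text{stored with the \emph{tag} }\omega_t(x).
\end{equation}
Suppose that the cell $C$ has $\nu$ records before round $t$. Let $z_t(C)$ be their average, and let $\sigma_t(C)$ be $\sqrt{\Lambda/\max\{1,\nu\}}$ plus the average of their tags. For $\pi=(a,b)$ and $x\in\{a,b\}$, we set
\begin{equation}\label{eq:twoest}
\hat F_t^\pi(x)=z_t(C_t(x))-\sum_{I\in D_t(x)}m_t(I),\qquad
r_t(\pi)=\sigma_t(C_t(a))+\sigma_t(C_t(b))+\omega_t(a)+\omega_t(b).
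\end{equation}

\begin{algorithm}[ht]
\caption{Market Making with Local Probes}\label{alg:two}
\begin{algorithmic}[1]
\State Choose $K,k,\gamma$ by \eqref{eq:tuning}, and initialize the cells
\For{$t=1,\dots,T$}
\While{some nontrivial cell $C$ has $m_t(C)-\rho_t(C)\ge1/k$}
\State Replace $C$ by its two halves, which start with no records (all samples are kept)
\EndWhile
\State Draw $\pi_t=(a_t,b_t)$ from Optimistic Hedge on $\gP_K$ with the estimates \eqref{eq:twoest}
\State Declare the round \emph{regular} with probability $1-\gamma$
\If{the round is regular}
\State Post $\pi_t$
\State Give each cell containing $a_t$ or $b_t$ one record \eqref{eq:record}, using $b_t$ if it contains both
\Else
\State Set $x$ to $a_t$ or $b_t$ with a fair coin, and draw $i$ uniformly from $\{1,\dots,L+1\}$
\State If $i\le|\gI_t(x)|$, probe the $i$-th longest interval of $\gI_t(x)$; otherwise post $(x,x)$
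\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The next three lemmas hold together on a \emph{clean event} of probability at least $1-\delta$, defined in Appendix~\ref{app:two}. They are stated in terms of the total uncertainty inside the cells,
\[
S=\sum_{t=1}^T\big[\omega_t(a_t)+\omega_t(b_t)\big].
\]
An interval is probed in proportion to how often the proposals need it. This bounds $S$ however the proposals are chosen.

\begin{lemma}\label{lem:S}
On the clean event, $S\lesssim\Lambda^2\sqrt{T/(\gamma kw)}+\Lambda^4(K+1/w)/\gamma$.
\end{lemma}

At most $k$ cells of each length are ever split, so the number of anchors stays small.

\begin{lemma}\label{lem:radii}
On the clean event, the estimates \eqref{eq:twoest} are valid, and $\sum_tr_t(\pi_t)\lesssim\Lambda\sqrt{kT}+\Lambda S$.
\end{lemma}

It remains to pay for the probes. Expanding the definition of $U_t$ gives
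\begin{equation}\label{eq:mid}
\tfrac12U_t(a,a)+\tfrac12U_t(b,b)=U_t(a,b)-\tfrac12(a-b).
\end{equation}
This is a form of the quote-swapping identity used by \citet{cesa} and \citet{vischi}. It shows that collapsing the spread onto a random endpoint costs exactly half the spread, whatever mass lies inside.

\begin{lemma}\label{lem:cost}
On the clean event, $\sum_t[U_t(\pi_t)-U_t(A_t,B_t)]\le3T/K+S+\gO(\sqrt{T\Lambda})$.
\end{lemma}

\begin{theorem}\label{th:two}
For every $w\in(0,1]$, under two-bit feedback, Algorithm~\ref{alg:two} attains $R_T=\gO(\Lambda^5\TB)$ with probability at least $1-\delta$.
\end{theorem}

Both algorithms keep $\gO(T)$ weights and run in polynomial time. We have not optimized the powers of $\Lambda$.

\section{Matching Lower Bounds}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $T\ge2$, $w\in(0,1]$, and $M_t=1$ for all $t$. For every algorithm with limit order book feedback, there is a distribution with density at most $9$ for which $\E[R_T]\gtrsim\LOB$. For every algorithm with two-bit feedback, there is such a distribution for which $\E[R_T]\gtrsim\TB$.
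\end{theorem}

The construction for the order book has $k$ equally good locations for the spread, separated by valleys of depth about $1/k$. One location is improved by moving a mass $\varepsilon\asymp\sqrt{k/T}$ from the valley on its right to the valley on its left. Quoting at the good locations gives only bandit information, which is not enough to find the improved one. Quoting in the valleys shows the change in density, but through a window of width $w$. A search through all of them takes about $1/(\varepsilon^2kw)$ rounds and costs about $T/(wk^3)$. Abandoning the search costs $\varepsilon T\asymp\sqrt{kT}$. The two costs meet at $k\asymp(T/w^2)^{1/7}$. Appendix~\ref{app:lower} contains the proof.

Theorem~\ref{th:main} now follows. The lower bounds are Theorem~\ref{th:lower}. For the upper bounds, take $\delta=1/T$ and use $R_T\le2T$ on the failure event. Under order book feedback, run Algorithm~\ref{alg:lob} if $w\ge T^{-1/5}$. Otherwise $\TB=\LOB$, and we run Algorithm~\ref{alg:two}.

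\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:lob} analyzes the mass estimates and proves the results of Section~\ref{sec:lob}.
\item Appendix~\ref{app:two} proves the results of Section~\ref{sec:two}.
\item Appendix~\ref{app:lower} proves the lower bounds of Section~\ref{sec:lower}.
\end{itemize}
All union bounds use $e^{-\Lambda}\le\delta/(10^6T^3)$. We also use $1+\log T\le\Lambda$ without comment.

\section{Warm up}\label{app:lob}

We begin with the guarantee for the estimates \eqref{eq:mass}.

\begin{lemma}\label{lem:mass}
In either algorithm, fix a set $I$ that may be sampled. With probability at least $1-2Te^{-\Lambda}$, for all $t$ and with $N=\max\{1,N_t(I)\}$,
\[
|m_t(I)-F(I)|\le\rho_t(I)\le3\sqrt{\frac{n_IF(I)\Lambda}{N}}+\frac{7n_I\Lambda}{N}.
\]
\end{lemma}
\begin{proof}
With no samples, $\rho_t(I)=1$ and the claim is immediate. The decision to sample $I$ is made before $V_t$ is drawn and, in a probe, before the part of $I$ is chosen. Hence the successive samples are i.i.d.\ Bernoulli variables with mean $p=F(I)/n_I$. Let $\lambda=\Lambda/N$. By Bernstein's inequality and a union bound over $N\le T$, with the stated probability we always have $|\hat p-p|\le\sqrt{2p\lambda}+\lambda$. Since $\sqrt{2p\lambda}\le p/2+\lambda$, it follows that $p\le2\hat p+4\lambda$ and $\hat p\le3p/2+2\lambda$. Therefore
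\[
|\hat p-p|\le2\sqrt{\hat p\lambda}+4\lambda\le3\sqrt{p\lambda}+7\lambda.
\]
Multiply by $n_I$. The truncations in \eqref{eq:mass} preserve both inequalities, because $F(I)\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Write $U^B(x)=(\mu-x)F(x)$ and $U^A(x)=(x-\mu)(1-F(x))$, so that $U(a,b;\mu)=U^A(a)+U^B(b)$. We have
\begin{equation}\label{eq:move}
\begin{aligned}
U^B(y)-U^B(x)&=(\mu-x)(F(y)-F(x))-(y-x)F(y),\\
U^A(y)-U^A(x)&=(\mu-x)(F(y)-F(x))+(y-x)(1-F(y)).
\end{aligned}
\end{equation}
Thus, moving either quote from $x$ to $y$ loses at most $|y-x|$ whenever $(\mu-x)(y-x)\ge0$. Let $h=1/K$, and let $x^\uparrow$ and $x^\downarrow$ denote $x$ rounded up and down to the grid. Fix $(a,b)\in\gU_w$.
\begin{itemize}
\item If $\mu\ge a$, take $a'=a^\uparrow$ and $b'=\min\{a',b^\uparrow+h\}$.
\item If $\mu\le b$, take $b'=b^\downarrow$ and $a'=\max\{b',a^\downarrow-h\}$.
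\item If $b<\mu<a$ and $[b,a]$ contains a grid point, take $(a',b')=(a^\downarrow,b^\uparrow)$.
\end{itemize}
In each case $0\le a'-b'\le a-b$, both moves satisfy the sign condition, and their total length is at most $3h$. In the remaining case, $b<\mu<a$ and $a-b<h$, so $U(a,b;\mu)\le h$. Then $x=\mu^\downarrow$ satisfies $U(x,x;\mu)=(\mu-x)(2F(x)-1)\ge-h$, and the loss is at most $2h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
For gains in an interval of length $G$, the cumulative mean gain of Hedge on $n$ actions is within $\log(n)/\eta+\eta G^2T/8$ of that of the best action \citep[Theorem~2.2]{plg}. Here $\widetilde U_t\in[-2,4]$ and $\log|\gP|\lesssim\Lambda$. The function $\widetilde U_t$ is determined by $\gH_t$, so the Azuma--Hoeffding inequality gives, with probability at least $1-e^{-\Lambda}$,
\[
\max_{\pi\in\gP}\sum_t\widetilde U_t(\pi)\le\sum_t\widetilde U_t(\pi_t)+\gO(\sqrt{T\Lambda}).
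\]
Validity implies $U_t\le\widetilde U_t\le U_t+2r_t$ on $\gP$. Moreover, $\sum_tU_t(\pi)=T\,U(\pi;\mu)$ for $\mu=\frac1T\sum_tM_t$, so restricting the benchmark to $\gP$ loses at most $\xi T$. These three facts give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
The utility is $1$-Lipschitz in $\mu$, so rounding $\mu$ to the grid costs at most $2/K$. By Lemma~\ref{lem:grid}, it suffices to show that, for $\mu\in\gG$, some maximizer of $U(\cdot\,;\mu)$ over $\gP_K$ belongs to $\gP_\gA$. Note that $\bar w/8$ is a multiple of $1/K$, since $\bar w/8>T^{-1/2}/16\ge1/K$ and both are powers of two.

Take a maximizer $(a,b)$ with the largest spread. If $a-b\ge\bar w/8$, then $[b,a]$ contains an anchor. Assume $a-b<\bar w/8$. The function $U^A$ is nondecreasing on $[0,\mu]$, and $U^B$ is nonincreasing on $[\mu,1]$. If $a<\mu$ or $b>\mu$, we could therefore widen the spread by one grid step without loss. Hence $b\le\mu\le a$.

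Suppose that $\mu\ge q^+$, and let $d=\min\{\mu-q^+,\bar w/2\}$. The pair $(a,\mu-d)$ belongs to $\gP_K$, so optimality gives
\[
\bar w/8>\mu-b\ge U^B(b)\ge U^B(\mu-d)\ge d\,F(q^+)\ge d/4.
\]
It follows that $d=\mu-q^+$ and that $[b,a]\supseteq[q^++3d/4,\,q^++d]$. Keeping only the three leading binary digits of the integer $Kd$ yields a number $i2^j\in[3Kd/4,Kd]$ with $0\le i\le7$. Thus $[b,a]$ contains the anchor $q^++i2^j/K$.

Otherwise $\mu\le q^-$. Let $d=\min\{q^--\mu,\bar w/2\}$ and compare with $(\mu+d,b)$. This gives $\bar w/8>a-\mu\ge d(1-F(q^-))\ge d/4$. As before, $[b,a]$ contains an anchor $q^--i2^j/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lob}]
The bisection has at most $L+1$ steps and adds $\gO(\Lambda^2)$ to the regret. By Hoeffding's inequality, each of its empirical frequencies is within $1/4$ of its mean with probability at least $1-2e^{-\Lambda}$. When all of them are, $F(q^-)\le3/4$ and $F(q^+)\ge1/4$ hold throughout.

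Apply Lemma~\ref{lem:mass} to all dyadic intervals and all sets $[0,c]$ with $c\in\gG$. On the resulting event, the estimates \eqref{eq:lobest} are valid. Let $N(I)$ be the final number of samples of $I$. Every round with $I\in\gI(\pi_t)$ adds a sample, so
\[
\sum_tr_t(\pi_t)\lesssim\sum_I\Big(\sqrt{F(I)\Lambda N(I)}+\Lambda^2\Big).
\]
By Cauchy--Schwarz, the square roots belonging to the anchors sum to at most $\sqrt{\Lambda|\gA|T}$. For the dyadic intervals, $\sum_IF(I)\le\Lambda$ and $\sum_IN(I)\le4\Lambda T$, so their square roots sum to at most $2\Lambda^{3/2}\sqrt T$. The remaining terms sum to $\gO(K\Lambda^2)$. Hence $\sum_tr_t(\pi_t)\lesssim\Lambda^2\sqrt{T/w}$.

Now apply Lemmas~\ref{lem:hedge} and~\ref{lem:anchor} to the rounds after the bisection, where $(A_t,B_t)=\pi_t$. The total failure probability is at most $(2(L+1)+2T(3K+1)+1)e^{-\Lambda}\le\delta$.
\end{proof}

\section{Optimal Bounds for Two-Bit Feedback}\label{app:two}

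Say that round $t$ \emph{requests} $I$ if $I\in\gI_t(a_t)\cup\gI_t(b_t)$. Let $H_t(I)$ be the number of rounds before $t$ that request $I$, and put $\theta=\gamma/(2(L+1))$. Let $\ell_t=U_t(\pi_t)-U_t(A_t,B_t)$. The \emph{clean event} is the intersection of the following events.
\begin{itemize}
\item[(E1)] The conclusion of Lemma~\ref{lem:mass} holds for every dyadic interval, and the exceptional event of Lemma~\ref{lem:hedge} does not occur.
\item[(E2)] For all dyadic $I$ and all $t$, we have $N_t(I)\ge\theta H_t(I)/2-\Lambda$.
\item[(E3)] For every cell and every $\nu$, the sum of $\ind{V_t\le x}-F(x)$ over its first $\nu$ records has absolute value at most $\sqrt{\nu\Lambda}$.
\item[(E4)] We have
\[
(1-\gamma)\sum_tr_t(\pi_t)\le\sum_{t\text{ regular}}r_t(\pi_t)+2\sqrt{T\Lambda},\qquad
\sum_t\ell_t\le\sum_t\E[\ell_t\mid\gH_t,\pi_t]+4\sqrt{T\Lambda}.
\]
\end{itemize}
Given $\gH_t$ and $\pi_t$, a requested interval is probed with probability at least $\theta$. Since $e^{\theta/2}(1-(1-e^{-1})\theta)\le1$, the process $\exp(\theta H_t(I)/2-N_t(I))$ is a nonnegative supermartingale starting at one. By Ville's inequality, (E2) fails for a given $I$ with probability at most $e^{-\Lambda}$.

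The terms in (E3) are martingale differences with conditional range at most one. By Azuma--Hoeffding, (E3) fails for a given possible cell and a given $\nu$ with probability at most $2e^{-2\Lambda}$. Similarly, each inequality in (E4) fails with probability at most $e^{-2\Lambda}$. Here we use that $r_t(\pi_t)\in[0,2]$ is fixed before the type of the round is drawn, and that $\ell_t\in[-2,2]$. There are at most $2K\le2\sqrt T$ possible cells, including all dyadic intervals, so the clean event has probability at least $1-\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:S}]
Write $H=H_t(I)$. If $\theta H\ge4\Lambda$, then (E2) gives $N_t(I)\ge\theta H/4\ge\theta(H+1)/8$. Otherwise $\rho_t(I)\le1\le5\Lambda/(\theta(H+1))$. In both cases, by (E1),
\[
\rho_t(I)\lesssim\sqrt{\frac{n_IF(I)\Lambda}{\theta(H+1)}}+\frac{n_I\Lambda}{\theta(H+1)}.
\]
A request for $I$ contributes at most $2\rho_t(I)$ to $S$ and increases $H$ by one. With $H(I)=H_{T+1}(I)$, we obtain
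\[
S\lesssim\sum_{I:\,|I|\le1/k}\bigg(\sqrt{\frac{n_IF(I)\Lambda H(I)}{\theta}}+\frac{n_I\Lambda^2}{\theta}\bigg).
\]
These intervals satisfy $n_I\le2/(kw)$, because $kw\le1$. They also satisfy
\[
\sum_IF(I)\le\Lambda,\qquad\sum_IH(I)\le2\Lambda T,\qquad\sum_In_I\le\sum_I\Big(1+\frac{|I|}{\bar w}\Big)\le2K+\frac{2\Lambda}{w}.
\]
The claim follows from Cauchy--Schwarz and $1/\theta\le2\Lambda/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radii}]
For a grid point $x$ in the cell $C$, we have $F(c(C))=F(x)+\sum_{I\in D_t(x)}F(I)$. By (E1), a record of $C$ therefore equals $F(c(C))+\ind{V_t\le x}-F(x)$ up to an error bounded by its tag. By (E3), $|z_t(C)-F(c(C))|\le\sigma_t(C)$. This also holds when there are no records, since $\Lambda\ge1$. Using (E1) again gives $|\hat F_t^\pi(x)-F(x)|\le\sigma_t(C_t(x))+\omega_t(x)$, which proves validity.

By (E1), a cell is split only if its mass is at least $1/k$. Dyadic intervals of equal length are disjoint, so at most $kL$ cells are split. Hence at most $k+1+2kL\lesssim k\Lambda$ cells ever exist.

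Fix a cell $C$ whose records have tags $e_1,\dots,e_{\nu(C)}$. Summing over the rounds in which it receives a record,
\[
\sum\sigma_t(C)\le3\sqrt{\Lambda\nu(C)}+\sum_{j=1}^{\nu(C)-1}\frac1j\sum_{i\le j}e_i\le3\sqrt{\Lambda\nu(C)}+\Lambda\sum_ie_i.
\]
Over all cells, $\sum_C\nu(C)\le2T$ and the tags sum to at most $S$. In a regular round, $\sigma_t(C)$ appears in $r_t(\pi_t)$ at most twice, and only if $C$ receives a record. By Cauchy--Schwarz,
\[
\sum_{t\text{ regular}}r_t(\pi_t)\lesssim\sqrt{\Lambda\cdot k\Lambda\cdot T}+\Lambda S+S.
\]
Finally, (E4) and $\gamma\le1/2$ extend the bound to all rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
In a regular round, $\ell_t=0$. In any other round, let $x$ be the chosen quote and $C=C_t(x)$. If $C$ is trivial, the learner posts $(x,x)$. Otherwise both posted quotes lie in the closure of $C$. Every $y$ in this closure satisfies $|y-x|\le1/k$ and $|F(y)-F(x)|\le F(C)$, because $C$ is open on the left and closed on the right. By \eqref{eq:move},
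\[
U_t(x,x)-U_t(A_t,B_t)\le2\big(1/k+F(C)\big).
\]
The splitting loop has ended, so (E1) gives $F(C)\le m_t(C)+\rho_t(C)<1/k+2\rho_t(C)\le1/k+2\omega_t(x)$. Averaging over the fair coin and using \eqref{eq:mid},
\[
\E[\ell_t\mid\gH_t,\pi_t]\le\gamma\Big(\frac w2+\frac4k+2\omega_t(a_t)+2\omega_t(b_t)\Big)\le\frac3K+\omega_t(a_t)+\omega_t(b_t).
\]
The last step uses $w\le1/k$ and $\gamma=k/(2K)\le1/2$. Sum over $t$ and apply (E4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Write $\Phi=\TB$ and $\kappa=\min\{1/w,\Phi^2/T\}$, so that $K\asymp T/\Phi$ and $k\asymp\kappa$. On the clean event, Lemmas~\ref{lem:grid}, \ref{lem:hedge}, \ref{lem:radii} and~\ref{lem:cost} give
\[
R_T\lesssim T/K+\Lambda\sqrt{kT}+\Lambda S\lesssim\Lambda\Phi+\Lambda S.
\]
If $w<T^{-2/3}$, then $\Phi=T^{2/3}$ and $k=K$. All cells are trivial, so $S=0$.

If $T^{-2/3}\le w\le T^{-1/5}$, then $\Phi^7=T^4/w$ and $\kappa=\Phi^2/T$. If $w\ge T^{-1/5}$, then $\Phi^3=wT^2$ and $\kappa=1/w$. In both cases,
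\[
\Phi^3\kappa^2w=T^2.
\]
Since $1/\gamma\asymp T/(\Phi\kappa)$, the terms in Lemma~\ref{lem:S} satisfy
\[
\frac{T}{\gamma kw}\asymp\frac{T^2}{\Phi\kappa^2w}=\Phi^2,\qquad
\frac K\gamma\asymp\frac{T^2}{\Phi^2\kappa}=\Phi\kappa w\le\Phi,\qquad
\frac1{\gamma w}\asymp\frac{T}{\Phi\kappa w}=\frac{\Phi^2\kappa}{T}\le\Phi.
\]
The last inequality uses $\kappa\le\Phi^2/T\le T/\Phi$. Thus $S\lesssim\Lambda^4\Phi$, and $R_T\lesssim\Lambda^5\Phi$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

With $M_t=1$, the expected utility under a c.d.f.\ $G$ is
\[
U^G(a,b)=(1-a)G(a)+(1-b)G(b)-(1-a).
\]

\paragraph{A market with many optimal pairs.} Let $J=[1/4,3/8]$ and $J^+=[1/8,1/2]$. Set $F_*(1)=1$ and, for $x\in[0,1)$,
\[
F_*(x)=\begin{cases}
\min\big\{8x,\ \frac12+\frac1{8(1-x)},\ 1\big\}&\text{if }w\le1/4,\\[3pt]
\min\big\{8x,\ \frac1{2(1-x)},\ 1\big\}&\text{if }w>1/4.
\end{cases}
\]
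This c.d.f.\ has density at most $8$ everywhere and at least $1/8$ on $J^+$. On $J$, its values lie in $[2/3,4/5]$. Let $U^*=\sup_{\gU_w}U^{F_*}$ and $\Delta_*=U^*-U^{F_*}$.

\begin{lemma}\label{lem:base}
For $b\in J$, we have $\Delta_*(b+w,b)=0$ if $w\le1/4$, and $\Delta_*(1/2,b)=0$ if $w>1/4$. Moreover, if $(a,b)\in\gU_w$ has a quote in $J$ and $a-b\le w/16$, then $\Delta_*(a,b)\ge w/16$.
\end{lemma}
\begin{proof}
If $w\le1/4$, then $(1-x)F_*(x)\le(1-x)/2+1/8$, with equality on $[1/8,3/4]$. Hence $U^{F_*}(a,b)\le1/4+(a-b)/2$, with equality at $(b+w,b)$ for $b\in J$. So $U^*=1/4+w/2$ and $\Delta_*(a,b)\ge(w-(a-b))/2$, which gives both claims.

If $w>1/4$, then $(1-x)F_*(x)\le\min\{1/2,1-x\}$, with equality on $J^+$. Hence $U^{F_*}(a,b)\le1/2-(1/2-a)_+$. The value $1/2$ is attained at the feasible pairs $(1/2,b)$ with $b\in J$. A pair as in the second claim has $a\le7/16$, so $\Delta_*(a,b)\ge1/16$.
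\end{proof}

\paragraph{Bumps and valleys.} Fix an integer $k\ge16$, let $s=1/(64k)$, and fix $0<\varepsilon\le s/32$. Divide $J$ into $k$ blocks of length $8s$, with centers $x_1,\dots,x_k$. Define the bumps and the union of their ramps by
\[
g_i(x)=\varepsilon\min\Big\{1,\Big(4-\frac{|x-x_i|}{s}\Big)_+\Big\},\qquad
\gR=\bigcup_{i=1}^k\{x:\ 3s\le|x-x_i|\le4s\}.
\]
At each point, at most one bump is nonzero. We use two choices of a function $v$. In the \emph{flat} family, $v=0$. In the \emph{valley} family, which we use only when $w\le s$,
\[
v(x)=\tfrac1{32}\big(2s-\operatorname{dist}(x,\gR)\big)_+.
\]
In either case, let $F_0=F_*-v$ and $F_i=F_0+g_i$ for $1\le i\le k$. The functions $v$ and $g_i$ are $\frac1{32}$-Lipschitz, bounded by $s/16$, and supported inside $J^+$. Consequently, every $F_i$ is a c.d.f.\ whose density $f_i$ is at most $9$, and
\begin{equation}\label{eq:dens}
f_i\ge1/16\ \text{ on }J^+,\qquad 1/2\le F_i\le5/6\ \text{ on }J.
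\end{equation}
Define
\[
\Delta(a,b)=U^*-U^{F_0}(a,b)=\Delta_*(a,b)+(1-a)v(a)+(1-b)v(b)\ge0.
\]
For each $i$, some feasible pair with bid $x_i$ has $\Delta=0$. In the flat family this is Lemma~\ref{lem:base}. In the valley family we also use that $v$ vanishes on $[x_i,x_i+s]$, which contains $x_i+w$. In particular, $\Delta$ is the regret per round under $F_0$.

Let $\KL_i(a,b)$ be the divergence $\KL(Q_0\|Q_i)$, where $Q_i$ is the law of the feedback from the pair $(a,b)$ under $F_i$. The next lemma turns a bound on information into a bound on regret.

\begin{lemma}\label{lem:test}
Let $\alpha,\beta\ge0$ satisfy $\sum_{i=1}^k\KL_i\le\alpha+\beta\Delta$ on $\gU_w$ and $\alpha T\le k/256$. Then every algorithm has expected regret at least $\min\{\varepsilon T/4,\ k/(256\beta)\}$ under one of $F_0,\dots,F_k$, where $k/0=\infty$.
\end{lemma}
\begin{proof}
Let $P_i$ be the law of the learner's quotes and observations under $F_i$, and let $R^i$ be the expected regret. We may assume $\beta R^0\le k/256$. By the chain rule,
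\[
\frac1k\sum_{i=1}^k\KL(P_0\|P_i)\le\frac{\alpha T+\beta R^0}{k}\le\frac1{128}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_i$ is at most $1/16$. Let $G_i=\sum_t(g_i(A_t)+g_i(B_t))$. These variables are nonnegative and $\sum_iG_i\le2\varepsilon T$, so
\[
\frac1k\sum_{i=1}^k\E_i[G_i]\le\frac{2\varepsilon T}{k}+\frac{2\varepsilon T}{16}\le\frac{\varepsilon T}{4}.
\]
Under $F_i$, the pair with bid $x_i$ and $\Delta=0$ earns at least $U^*+\varepsilon/2$. Any feasible pair earns at most $U^*+g_i(a)+g_i(b)$. Hence $R^i\ge\varepsilon T/2-\E_i[G_i]$, and the average of $R^1,\dots,R^k$ is at least $\varepsilon T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We bound each $\KL_i$ by the chi-square divergence $\int(dQ_0-dQ_i)^2/dQ_i$. By \eqref{eq:dens}, the two outcomes in which a trade occurs contribute in total
\[
\sum_{i=1}^k\bigg(\frac{g_i(b)^2}{F_i(b)}+\frac{g_i(a)^2}{1-F_i(a)}\bigg)\le8\varepsilon^2.
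\]
Here and below, a term with zero numerator is zero.

\emph{Order book feedback.} The outcomes with no trade contribute $\int_b^a(g_i')^2/f_i$ for each $i$. Therefore, with $|\cdot|$ denoting length,
\begin{equation}\label{eq:kl}
\sum_{i=1}^k\KL_i(a,b)\le8\varepsilon^2+16\,(\varepsilon/s)^2\,\big|(b,a]\cap\gR\big|.
\end{equation}
Let $\kappa=\min\{1/w,(T/w^2)^{1/7},T^{1/3}\}$, so that $\LOB=\sqrt{\kappa T}$.

Suppose first that $\kappa<1024$. Use the flat family with $k=16$. By \eqref{eq:kl}, we can take $\alpha=\gO(\varepsilon^2)$ and $\beta=0$. Choose $\varepsilon$ to be a sufficiently small absolute constant times $T^{-1/2}$. Lemma~\ref{lem:test} then gives regret $\gtrsim\sqrt T\ge\LOB/32$.

Suppose now that $\kappa\ge1024$. Use the valley family with
\[
k=\lfloor\kappa/64\rfloor,\qquad\varepsilon=2^{-11}\sqrt{k/T}.
\]
We have $w\le s$ because $64k\le1/w$, and $\varepsilon\le s/32$ because $k^3\le T$. If $(b,a]$ meets $\gR$, then $b\le3/8$ and $\operatorname{dist}(b,\gR)\le w\le s$, so $\Delta(a,b)\ge(1-b)v(b)\ge s/64$. Hence every feasible pair satisfies $|(b,a]\cap\gR|\le64w\Delta(a,b)/s$. By \eqref{eq:kl}, we can take
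\[
\alpha=8\varepsilon^2,\qquad\beta=1024\,\varepsilon^2w/s^3,
\]
and $\alpha T=2^{-19}k\le k/256$. Lemma~\ref{lem:test} gives regret
\[
\gtrsim\min\Big\{\sqrt{kT},\ \frac{T}{wk^3}\Big\}=\sqrt{kT}\asymp\LOB,
\]
where the equality uses $k^7\le T/w^2$.

\emph{Two-bit feedback.} This feedback is weaker, so the bound $\LOB$ still applies. It remains to prove the bound $w^{1/3}T^{2/3}$. Use the flat family with
\[
k=\big\lceil16(T/w)^{1/3}\big\rceil,\qquad\varepsilon=s/32=2^{-11}/k.
\]
There is now a single outcome with no trade, and it contributes
\[
\chi_i=\frac{(g_i(a)-g_i(b))^2}{F_i(a)-F_i(b)}.
\]
This is nonzero for at most two indices, and only if a quote lies in $J$. Assume that one does.
\begin{itemize}
\item If $a-b>w/16$, then $|(b,a]\cap J^+|\ge w/16$. By \eqref{eq:dens}, $F_i(a)-F_i(b)\ge w/256$, so $\chi_i\le256\varepsilon^2/w$.
\item If $a-b\le w/16$, then $\Delta(a,b)\ge w/16$ by Lemma~\ref{lem:base}. Since $|g_i'|\le f_i$, we have $|g_i(a)-g_i(b)|\le F_i(a)-F_i(b)$. Thus $\chi_i\le\varepsilon\le16\varepsilon\Delta(a,b)/w$.
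\end{itemize}
We can therefore take $\alpha=520\varepsilon^2/w$ and $\beta=32\varepsilon/w$. As $T/w\le k^3$, we have $\alpha T\le520\cdot2^{-22}k\le k/256$. Lemma~\ref{lem:test} gives regret
\[
\gtrsim\min\{T/k,\ wk^2\}\asymp w^{1/3}T^{2/3},
\]
which completes the proof.
\end{proof}

\end{document}
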